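# House-Size Thresholds for Quota Violations in Paradox-Free Apportionment with Nonzero Allocations and Random Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Balinski–Young theorem says that a population monotone apportionment method violates quota on some input. This paper studies when it must do so on a typical input, if each of $n$ states is guaranteed a seat and $n\to\infty$. Let the population shares be uniform on the simplex. We prove that every exact method that is population monotone across house sizes violates quota with probability tending to one at almost all house sizes $M=o(n\ln\ln n)$, and at some $M\ge\frac18 n\ln\ln n$. Without the guarantee there is no such obstruction. We then construct a divisor method that guarantees a seat and satisfies quota with probability tending to one at each $M\ge 3n\ln\ln n$. The best classical method with the guarantee needs about $\frac{11}{12}n\ln n$ seats.

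For independent Pareto (type II) populations with tail index $\alpha>2$, the optimal order is $n(\ln n)^2$. The same divisor method attains it, while the classical methods need at least order $n^{1+1/\alpha}$. For $1<\alpha\le2$, no house size makes the probability of a violation tend to zero.

## 1 Introduction and Foundations

### 1.1 Background on Apportionment

Consider $n\ge3$ states with populations $p_1,\dots,p_n>0$, total population $P$, and a house of $M\ge n$ seats. An *apportionment method* $A$ assigns to each input $(p,M)$ nonnegative integers $a_1,\dots,a_n$ with sum $M$. State $i$ has *standard quota* $q_i=Mp_i/P$. There is a *quota violation* if $a_i\notin\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ for some $i$.

The *divisor method* with divisor function $\delta$ hands out seats one at a time. Each seat goes to a state minimizing $\delta(k_i)/p_i$, where $k_i$ counts the seats it already holds. There are five classical choices.

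| Method | $\delta(k)$ |
|---|---|
| Adams | $k$ |
| Dean | $2k(k+1)/(2k+1)$ |
| Huntington–Hill | $\sqrt{k(k+1)}$ |
| Webster | $k+1/2$ |
| Jefferson | $k+1$ |

**Definition 1.1.** A method is *exact* if $a=q$ whenever all quotas are integers. It is *population monotone* if, for any two inputs $(p,M)$ and $(p',M')$ and any states $i\ne j$,
$$p_i'/p_j'>p_i/p_j\quad\Longrightarrow\quad a_i'\ge a_i\ \text{ or }\ a_j'\le a_j .$$
A method with both properties is called *paradox-free*.

The two house sizes may differ, and no symmetry between states is assumed. The classical methods are paradox-free. By the Balinski–Young theorem [1], for four or more states and under mild regularity assumptions, population monotonicity forces a quota violation on some input. That theorem does not say whether such inputs are common.

### 1.2 Nonzero Allocations and Random Populations

A method has *nonzero allocations* if it always gives $a_i\ge1$, as the U.S. House of Representatives requires. The *modified* Webster and Jefferson methods achieve this by resetting $\delta(0)=0$.

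Wunder and Cutrone [12] computed probabilities of quota violations under this constraint for three states. They ask about more states, about heavy-tailed populations, and about how much of the failure is due to the guarantee and how much to the method. Here we let $n\to\infty$ and optimize over all paradox-free methods.

**Definition 1.2.** The populations are independent, with a common density $g$ of mean $1$ that is continuously differentiable on $(0,\infty)$ and satisfies $\int_0^\infty(1+x)|g'(x)|\,dx<\infty$. The two main cases are:

1. The *uniform model*, $g(x)=e^{-x}$. Here the shares $p_i/P$ are uniform on the simplex.
2. The *Pareto model* of index $\alpha>1$, where $\Pr(p_i>x)=\bigl(1+\frac{x}{\alpha-1}\bigr)^{-\alpha}$.

Write $V(A,M)$ for the probability that $A$ has a quota violation at house size $M$.

Throughout, $o(1)$ tends to zero as $n\to\infty$, uniformly over the methods and house sizes under discussion. *With high probability* means with probability $1-o(1)$. In particular, the lower bounds allow the method to be designed for the given $n$ and $g$.

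## 2 Main Results

The central result identifies the order of the house size beyond which a paradox-free method with nonzero allocations can satisfy quota with high probability. Results are numbered by the place where they are proved.

**Theorem 6.4** (Optimal House Size). *Let $L_n=\ln\ln n$ in the uniform model, and let $L_n=(\ln n)^2$ in the Pareto model with $\alpha>2$.*

1. *Every paradox-free method $A$ with nonzero allocations has $V(A,M)=1-o(1)$ for some $M\ge c\,nL_n$. Here $c=\frac18$ in the uniform model, and $c=c(\alpha)>0$ in the Pareto model. If $H=o(nL_n)$, then $V(A,M)=1-o(1)$ for all but $o(H)$ house sizes $n\le M\le H$.*
2. *There is a divisor method $A^*$ with nonzero allocations such that $V(A^*,M)=o(1)$ for each $M\ge3nL_n$. Its divisor function does not depend on $n$, $M$, or the model.*

A version of the lower bound also covers gamma and lognormal populations, and it shows that the violations are unbounded in size (Theorem 5.4). The next result shows that the obstruction needs both the guarantee and freedom from paradoxes.

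**Theorem 5.6** (Role of the Guarantee).

1. *If $g$ has finite variance and $M/n$ exceeds a constant depending on $g$, then with high probability some apportionment satisfies quota and gives every state a seat.*
2. *If $g$ has a finite moment of some order greater than $4$, then there is a paradox-free method, not symmetric in the states and without the guarantee, with $V(A,M)=o(1)$ for each $M\ge n$.*

None of the classical methods attains the optimal order.

**Theorem 7.1** (Classical Methods). *Define $M_0$ by the following table.*

| Method | Uniform model | Pareto model, $\alpha>2$ |
|---|---|---|
| Modified Webster | $\frac{11}{12}\,n\ln n$ | $n^{1+1/\alpha}$ |
| Huntington–Hill | $\frac14\,n\ln n\,\ln\ln n$ | $n^{1+1/\alpha}\ln n$ |
| Dean | $\frac12\,n\ln n\,\ln\ln n$ | $n^{1+1/\alpha}\ln n$ |

*In the uniform model, for fixed $\varepsilon>0$, we have $V=1-o(1)$ if $n\le M\le(1-\varepsilon)M_0$ and $V=o(1)$ if $M\ge(1+\varepsilon)M_0$. In the Pareto model, $V\to1$ if $M/M_0\to0$ and $V\to0$ if $M/M_0\to\infty$. In both models, the Adams and modified Jefferson methods have $V=1-o(1)$ whenever $M/n$ exceeds a constant.*

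Finally, the restriction $\alpha>2$ cannot be removed.

**Theorem 7.2** (Infinite Variance). *In the Pareto model, let $A$ be paradox-free with nonzero allocations, and let $M\ge n$ be arbitrary. If $1<\alpha<2$, then $V(A,M)=1-o(1)$. If $\alpha=2$, then $V(A,M)\ge c-o(1)$ for an absolute constant $c>0$.*

The proofs use the *bias* $b(t)$, the mean rounding error of a method when there are $t$ seats per state. A large state misses its quota by an amount of order $|b(M/n)|\,p_i$. In our models $b$ is analytic, and the guaranteed seat keeps it away from zero for small $t$. This limits how fast $b$ can decay. The method $A^*$ attains that rate up to the constant in the exponent.

## 3 Assumptions and Background Information

We use three standard results.

**Theorem 3.1** (Hoeffding [6]). *If $Y_1,\dots,Y_r$ are independent with values in $[-1,1]$, then $\Pr(|\sum_j(Y_j-\mathbb EY_j)|\ge x)\le2e^{-x^2/(2r)}$.*

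**Theorem 3.2** (Kolmogorov–Rogozin [9]). *If $W_1,\dots,W_r$ are independent and integer valued, with $\max_k\Pr(W_j=k)\le1-c$ for each $j$, then $\max_k\Pr(\sum_jW_j=k)\le C/\sqrt{cr}$ for an absolute constant $C$.*

**Theorem 3.3** (F. Riesz; see [4, Ch. II]). *Let $F\not\equiv0$ be analytic with $|F|\le1$ on $\operatorname{Re}z>0$. Then*
$$\ln\frac1{|F(z)|}=u(z)+\sum_wG(z,w),\qquad G(z,w)=\ln\left|\frac{z+\bar w}{z-w}\right|,$$
*where $u\ge0$ is harmonic and $w$ runs over the zeros of $F$, with multiplicity.*

We also need divisor methods that may treat states differently.

**Definition 3.4.** A *generalized divisor method* is given by numbers $\delta_i(k)\in[k,k+1]$, for $1\le i\le n$ and $k\ge0$. Let $(i,k)$ denote the $(k+1)$st seat of state $i$. The method awards the first $M$ seats in increasing order of $\delta_i(k)/p_i$, with ties broken in a fixed order. For $x>0$, put
$$N_i(x)=\#\{k\ge0:\delta_i(k)<x\},\qquad f_i(x)=N_i(x)-x .$$
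The method has *margin* $\kappa>0$ if $\delta_i(k)\le k+1-\kappa$ for $k\ge0$ and $\delta_i(k)\ge k+\kappa$ for $k\ge1$.

Note that $|f_i|\le1$.

**Lemma 3.5.** *Consider a generalized divisor method, and let $t>0$. If $\sum_iN_i(tp_i)\ge M$, then $a_i\le N_i(tp_i)$ for all $i$. The same holds with both inequalities reversed. The method is population monotone, and it is exact if it has a positive margin.*

*Proof.* The awarded seats and the seats with $\delta_i(k)/p_i<t$ are initial segments of the same order, so one set contains the other. This proves the first two claims. A positive margin gives $N_i(q_i)=q_i$ at integer quotas, and taking $t=M/P$ proves exactness.

Now suppose $k=a_i'<a_i$ and $l=a_j<a_j'$. Since $M\ge n$, seats with divisor zero are always awarded, so $\delta_i(k),\delta_j(l)>0$. Comparing the seats $(i,k)$ and $(j,l)$ in each input gives $p_i'/p_j'\le\delta_i(k)/\delta_j(l)\le p_i/p_j$. ∎

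The next theorem adapts Balinski and Young's characterization of divisor methods [1] to the case without symmetry.

**Theorem 3.6.** *For almost every $p$ and all $M\ge n$, a paradox-free method with nonzero allocations agrees with a generalized divisor method having all $\delta_i(0)=0$.*

*Proof.* Fix $i\ne j$ and $k,l\ge1$. Let $R^+$ be the set of ratios $p_i/p_j$ over inputs with $a_i>k$ and $a_j\le l$. Let $R^-$ be the corresponding set for $a_i\le k$ and $a_j>l$. Population monotonicity gives
$$\sup R^-\le\inf R^+=:\theta_{ij}(k,l).$$
Exactness gives $(k+1)/l\in R^+$ and $k/(l+1)\in R^-$. Hence
$$\frac{k}{l+1}\le\theta_{ij}(k,l)\le\frac{k+1}{l}.\tag{1}$$

Call $p$ *generic* if $p_i/p_j\ne\theta_{ij}(k,l)$ for all $i,j,k,l$. Almost every $p$ is generic. Fix such a $p$. If a change of $M$ took a seat from $i$ and gave one to $j$, then $p_i/p_j$ would lie in some $R^+\cap R^-$, which is impossible. So seats are added one at a time as $M$ grows, starting from $(1,\dots,1)$.

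Some state $j$ receives unboundedly many seats. If $a_i\le k$ for all $M$, then $p_i/p_j\le(k+1)/l$ for every $l$, a contradiction. Thus every seat is eventually awarded, and $(i,k)$ precedes $(j,l)$ exactly when $p_i/p_j>\theta_{ij}(k,l)$.

For distinct states $i,j,r$ it follows that
$$\theta_{ij}(k,l)\,\theta_{jr}(l,m)=\theta_{ir}(k,m).\tag{2}$$
Indeed, if the left side were smaller, a generic $p$ with $p_i/p_j$ and $p_j/p_r$ just above their thresholds would order the three seats cyclically. The other case is symmetric.

By (1) and a diagonal argument, there is a sequence $m\to\infty$ along which every $m\,\theta_{ir}(k,m)$ converges to a point of $[k,k+1]$. The limit does not depend on $r$, by (2) with $l=m$ and the fact that $\theta_{jr}(m,m)\to1$. Call it $\delta_i(k)$. Then (2) gives $\theta_{ij}(k,l)=\delta_i(k)/\delta_j(l)$, so the seats come in the required order. ∎

From now on, every method is a generalized divisor method.

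## 4 Quota Violations via the Bias Function

Write
$$\lambda=\frac Mn,\qquad\rho=\frac{\ln n}{\sqrt n},\qquad p_{\max}=\max_ip_i,\qquad D=\int_0^\infty|g(x)+xg'(x)|\,dx .$$
By Definition 1.2, $g$ is bounded and $D$ is finite. Put $g_t(x)=g(x/t)/t$.

### 4.1 Definition and Bounds

**Definition 4.1.** The *bias* of a method is $b(t)=\frac1n\sum_ib_i(t)$, where
$$b_i(t)=\mathbb Ef_i(tp_i)=\int_0^\infty f_i(x)g_t(x)\,dx\qquad(t>0).$$

**Lemma 4.2.** *We have $|b_i|\le1$ and $|b_i(t)-b_i(t')|\le D|\ln(t/t')|$, and likewise for $b$. If all $\delta_i(0)=0$, then $b(t)\ge1-t$.*

*Proof.* The first two bounds follow from $|f_i|\le1$ and $\int|\partial_tg_t(x)|\,dx=D/t$. The last follows from $N_i\ge1$ and $\mathbb Ep_i=1$. ∎

The quotas are dependent, because they all involve $P$. The following lemma lets us treat $P$ as a constant.

**Lemma 4.3.** *For $|u-n|\le n/2$, let $E_u$ be an event determined measurably by $u$ and $p_1,\dots,p_{n-1}$. Then*
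$$\Pr\bigl(|P-n|\le n/2\text{ and }E_P\bigr)\le n\|g\|_\infty\sup_u\Pr(E_u).$$

*Proof.* Given $p_1,\dots,p_{n-1}$, the density of $P$ is at most $\|g\|_\infty$. Integrate over $u$ and apply Fubini's theorem. ∎

By the law of large numbers, $|P-n|\le n/2$ with high probability. In that case $M/P\ge2/3$.

### 4.2 The Bias Test

For a nonrandom $h$ with $|h|\le1/2$, define
$$S(h)=\sum_iN_i(q_i-hp_i).$$
This is the sum in Lemma 3.5 at $t=M/P-h$.

**Lemma 4.4.** *Let $g$ have finite variance, and put $t=M/P-h$. With high probability, uniformly in the choice of $h$, we have $t\ge\lambda/3$ and*
$$\left|\frac{S(h)-M}{n}-(b(t)-h)\right|\le\frac\rho2,\qquad|b(t)-b(\lambda)|\le\frac{2D|h|}\lambda+\frac\rho2 .$$

*Proof.* By Chebyshev's inequality, $|P-n|\le\sqrt{n\ln n}=o(n\rho)$ with high probability. Then $t/\lambda=1-h/\lambda+o(\rho)\ge1/3$. Since $|\ln y|\le2|y-1|$ for $y\ge1/3$, Lemma 4.2 gives the second estimate.

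For the first, write $S(h)-M=-hP+\sum_if_i(tp_i)$. With $t_u=M/u-h$, let $E_u$ be the event
$$\Bigl|\sum_{i<n}\bigl(f_i(t_up_i)-b_i(t_u)\bigr)\Bigr|\ge\frac{n\rho}4 .$$
Theorem 3.1 gives $\Pr(E_u)\le2e^{-(\ln n)^2/32}=o(1/n)$. By Lemma 4.3, $E_P$ fails with high probability. The omitted state contributes at most $2$. ∎

**Theorem 4.5** (Bias Test). *Let $g$ have finite variance.*

1. *If $|b(\lambda)|\ge2\rho$, then with high probability the largest state satisfies*
$$|a_i-q_i|\ge\frac{|b(\lambda)|\,p_{\max}}{2+4D}-1 .$$
2. *Let the method have margin $\kappa$, and let $\beta\le1/8$. Suppose that $\lambda\ge4D$ and $|b(\lambda)|\le\beta$, or that $|b|\le\beta$ on $[1/3,\infty)$. Then*
$$V(A,M)\le\Pr\bigl(2(\beta+\rho)p_{\max}\ge\kappa\bigr)+o(1).$$

*Proof.* For part 1, take $h=b(\lambda)/(2+4D)$ and suppose $h>0$. Lemma 4.4 gives, with high probability,
$$\frac{S(h)-M}n\ge b(\lambda)-(1+2D)h-\rho=\frac{b(\lambda)}2-\rho\ge0 .$$
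By Lemma 3.5, $a_i\le N_i(q_i-hp_i)\le q_i-hp_i+1$ for every $i$. The case $h<0$ is symmetric.

For part 2, take $h=2(\beta+\rho)$. Under either hypothesis, Lemma 4.4 gives $S(h)\le M\le S(-h)$ with high probability. Hence
$$N_i(q_i-hp_i)\le a_i\le N_i(q_i+hp_i).$$
If $hp_i<\kappa$, the left side is at least $\lfloor q_i\rfloor$ and the right side is at most $\lceil q_i\rceil$. ∎

## 5 Quota Violations Caused by Nonzero Allocations

### 5.1 A Limit on the Decay of the Bias

**Definition 5.1.** Let $\gamma\ge1$. The density $g$ is *sectorial of order $\gamma$* if it continues analytically to $|\arg x|<\gamma\pi/2$, on the Riemann surface of the logarithm, and there are $C_0\ge1$ and $s\ge0$ such that
$$\int_0^\infty|g(xe^{i\gamma\theta})|\,dx\le C_0(\cos\theta)^{-s}\qquad(|\theta|<\pi/2).$$

Gamma densities of shape $s\ge1$, including $e^{-x}$, have order $1$: the integral equals $(\cos\theta)^{-s}$. Pareto densities have order $2$, since $|1+xe^{2i\theta}|\ge(1+x)\cos\theta$. Lognormal densities with log-variance $\sigma^2$ have every order, since $|g(xe^{i\phi})|=g(x)e^{\phi^2/(2\sigma^2)}$.

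**Lemma 5.2.** *If $F$ is analytic with $|F|\le1$ on $\operatorname{Re}z>0$ and $F(1)\neq0$, then for $R\ge1$,*
$$\int_1^R\ln\frac1{|F(x)|}\,dx\le10R^2\ln\frac1{|F(1)|}.$$

*Proof.* It suffices to prove the corresponding bound for each term in Theorem 3.3. Harnack's inequality gives $u(x)\le xu(1)$ for $x\ge1$, which handles $u$.

For a zero $w=re^{i\theta}$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$G(x,w)=\operatorname{artanh}\frac{2xr\cos\theta}{x^2+r^2}\le\cos\theta\,\ln\left|\frac{x+r}{x-r}\right| .$$
Also $G(1,w)\ge\cos\theta\,\min(r,1/r)$. It remains to show that
$$\int_1^R\ln\left|\frac{x+r}{x-r}\right|dx\le10R^2\min(r,1/r).$$
If $1/2\le r\le2R$, the right side is at least $5R$. The left side is at most $R\int_0^\infty\ln\bigl|\frac{x+r}{x-r}\bigr|\frac{dx}x=\pi^2R/2$. For other $r$, the integrand is at most $4\min(x/r,r/x)\le4R\min(r,1/r)$. ∎

**Lemma 5.3.** *Let $g$ be sectorial of order $\gamma$. There is $C_1=C_1(g,\gamma)$ such that every method with all $\delta_i(0)=0$ satisfies*
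$$\int_1^\Lambda\ln\frac1{|b(t)|}\,dt\le C_1\Lambda^{1+1/\gamma}\qquad(\Lambda\ge1).$$

*Proof.* Put $t=\zeta^\gamma$ in the integrals of Definition 4.1, where $\operatorname{Re}\zeta>0$. They converge absolutely, and
$$|b(\zeta^\gamma)|\le C_0\bigl(|\zeta|/\operatorname{Re}\zeta\bigr)^s .$$
Their truncations to compact intervals are analytic and obey the same bound. By Vitali's theorem, $b(\zeta^\gamma)$ is analytic in $\zeta$. Therefore
$$F(z)=\frac{b(\zeta^\gamma)}{C_0(4\zeta)^s},\qquad\zeta=\frac{z+1}4,$$
is analytic with $|F|\le1$ on $\operatorname{Re}z>0$.

The guaranteed seat enters here. By Lemma 4.2,
$$F(1)\ge\frac{1-2^{-\gamma}}{C_02^s},$$
and this bound does not depend on the method. For real $\zeta\ge1$ we have $|b(\zeta^\gamma)|\ge|F(z)|$. For $t\le\Lambda$ we have $dt/dz\le\gamma\Lambda^{1-1/\gamma}/4$. Now apply Lemma 5.2 with $R=4\Lambda^{1/\gamma}$. ∎

### 5.2 The Impossibility Theorem

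**Theorem 5.4** (Typical Violations). *Let $g$ have finite variance and be sectorial of order $\gamma$. Let $m_n\to\infty$ be such that $p_{\max}\ge m_n$ with high probability. There is $C=C(g,\gamma)$ for which the following holds when $n$ is large.*

*Let $A$ be paradox-free with nonzero allocations, and let $H\ge n$. For all but at most*
$$CH\,\frac{(H/n)^{1/\gamma}}{\ln m_n}$$
*house sizes $n\le M\le H$, the largest state has $|a_i-q_i|\ge m_n^{1/3}$ with high probability.*

*Proof.* Finite variance gives $p_{\max}/\sqrt n\to0$ in probability, so $m_n\le\sqrt n$ for large $n$. Call $M$ *exceptional* if $|b(M/n)|<m_n^{-1/2}$.

For an exceptional $M$, Lemma 4.2 gives $|b|\le m_n^{-1/2}+D/n\le m_n^{-1/3}$ throughout $[M/n,(M+1)/n]$. This interval contributes at least $(\ln m_n)/(3n)$ to the integral in Lemma 5.3, whose integrand is nonnegative. Taking $\Lambda=2H/n$ gives the stated bound on the number of exceptional $M$.

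For every other $M$, we have $|b(M/n)|\ge m_n^{-1/2}\ge n^{-1/4}\ge2\rho$. By Theorem 4.5, with high probability the largest state has
$$|a_i-q_i|\ge\frac{m_n^{1/2}}{2+4D}-1\ge m_n^{1/3}.\qquad∎$$

For the uniform model, a separate argument gives an explicit constant. It is a form of the classical bound on a quadrature weight by the Christoffel function.

**Proposition 5.5.** *In the uniform model, every paradox-free method with nonzero allocations has $V(A,M)=1-o(1)$ for some $M\ge\frac18n\ln\ln n$.*

*Proof.* In this model
$$b(t)=\frac1n\sum_{i,k}e^{-\delta_i(k)/t}-t .$$
Put $\Lambda=\frac18\ln\ln n$, $d=\lceil2\Lambda\rceil$ and $T=(2d-1)\Lambda$. Let $Q_j$ be the Legendre polynomials on $[0,1]$, normalized by $Q_j(1)=1$, and set
$$Q=\frac1{d^2}\sum_{j<d}(2j+1)Q_j,\qquad\Phi(u)=uQ(u)^2=\sum_{j=1}^{2d-1}c_ju^j .$$
Then $Q(1)=1$ and $\sum_jc_j/j=\int_0^1Q^2=d^{-2}$. The absolute values of the coefficients of $Q_j$ sum to $\sum_k\binom jk\binom{j+k}k\le6^j$. Hence $\sum_j|c_j|\le6^{2(d-1)}\le6^{4\Lambda}$.

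Since $\Phi\ge0$ on $[0,1]$ and $\delta_i(0)=0$,
$$\sum_jc_j\,b(T/j)=\frac1n\sum_{i,k}\Phi\bigl(e^{-\delta_i(k)/T}\bigr)-\frac T{d^2}\ge1-\frac T{d^2}\ge\frac1{2d}.$$
So some $t=T/j\ge\Lambda$ has $|b(t)|\ge6^{-4\Lambda}/(2d)$.

Take $M=\lceil nt\rceil$. As $\frac12\ln6<0.9$, Lemma 4.2 gives $|b(M/n)|\ge(\ln n)^{-0.9}$ for large $n$. Since $p_{\max}/\ln n\to1$ in probability, Theorem 4.5 completes the proof. ∎

### 5.3 The Role of the Guarantee

*Proof of* **Theorem 5.6.** For part 1, consider the modified Jefferson method. Its function $f_i$ is periodic on $(1,\infty)$ with mean $-1/2$, so $b(t)\to-1/2$. For $\lambda$ large, Lemma 4.4 with $h=0$ gives $\sum_i\max(1,\lfloor q_i\rfloor)\le M$ with high probability. Also $\sum_i\lceil q_i\rceil\ge M$, so the required apportionment exists.

For part 2, let $r=\lceil n^{1/4}\rceil$ and set
$$\delta_i(k)=k+\frac{j-1/2}r,\qquad\text{where } j\in\{1,\dots,r\},\ \ j\equiv i\pmod r.$$
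This method has margin $\kappa=1/(2r)$, so it is paradox-free by Lemma 3.5.

The average of $f_i(x)$ over $r$ consecutive states equals $(\operatorname{round}(rx)-rx)/r$ almost everywhere. Its integral from $0$ is bounded by $1/(8r^2)$. Integrating by parts, and bounding the fewer than $r$ leftover states trivially, gives
$$|b(t)|\le\frac{\int|g'|}{8r^2t}+\frac rn=O(n^{-1/2})\qquad(t\ge1/3).$$
The moment assumption gives $r\rho\,p_{\max}\to0$ in probability. Theorem 4.5 now gives $V(A,M)=o(1)$. ∎

## 6 A Divisor Method of Optimal Order

We start from the modified Webster method and move each divisor $k+\frac12$ by at most $\frac13$. The moves are chosen to cancel the low frequencies of the rounding error, measured by a Hankel transform.

### 6.1 The Hankel Transform

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to real $L^2(0,\infty)$. With $J_0$ the Bessel function, define
$$\hat u(x)=\int_0^\infty J_0(2\sqrt{xy})\,u(y)\,dy,\qquad J_0(2\sqrt z)=\sum_{j\ge0}\frac{(-z)^j}{(j!)^2}.$$
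This is the Fourier transform on $\mathbb R^2$, applied to radial functions written as $u(\pi|z|^2)$. It therefore extends to an isometric involution of $L^2(0,\infty)$. We have $|J_0|\le1$ on the real line. For $\operatorname{Re}s>0$, the transform of $e^{-sy}$ is $s^{-1}e^{-x/s}$.

The power series shows that $\partial_xJ_0(2\sqrt{xy})=-\int_0^yJ_0(2\sqrt{xz})\,dz$. So if $u\in L^2$ and $\int(1+y)|u|<\infty$, then $\hat u$ is continuously differentiable, and $-(\hat u)'$ is the transform of $\int u(y)\mathbf 1_{[0,y]}\,dy$. With Minkowski's inequality, this gives
$$\|\hat u\|_\infty\le\int_0^\infty|u(y)|\,dy,\qquad\|(\hat u)'\|\le\int_0^\infty\sqrt y\,|u(y)|\,dy.\tag{3}$$

Set $\omega=1/3$. Let $\mathcal K$ be the closed subspace of functions whose transform vanishes outside $[0,\omega]$. By (3) and Cauchy–Schwarz,
$$\|\varphi\|_\infty\le\sqrt\omega\,\|\varphi\|,\qquad\|\varphi'\|\le\frac\omega{\sqrt2}\|\varphi\|\qquad(\varphi\in\mathcal K).\tag{4}$$

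Let $f_W$ denote the function $f_i$ of the modified Webster method.

**Lemma 6.1.** *Define*
$$\psi(y)=\int_0^{1/2}J_0(2\sqrt{xy})\,dx+\sum_{m\ge1}\frac{(-1)^m}{2\pi^2m^2}\cos\frac y{2\pi m}.$$
*Then $|\psi|\le7/12$ on $[0,\infty)$ and $|\psi|\le1/2$ on $[0,\omega]$. If $\varphi$ is bounded and both $\varphi$ and $\hat\varphi$ are integrable, then $\int f_W\varphi=\int\psi\hat\varphi$.*

*Proof.* The integral in $\psi$ is at most $1/2$ in absolute value, and the series is at most $1/12$. On $[0,\omega]$ the integral is positive. The series is negative there, because $\cos\frac1{6\pi}>\sum_{m\ge2}m^{-2}$. This proves both bounds.

Almost everywhere,
$$f_W(x)=\mathbf 1_{(0,1/2)}(x)+\sum_{m\ge1}\frac{(-1)^m}{\pi m}\sin2\pi mx,$$
and the partial sums are uniformly bounded. For $\varepsilon>0$, the transform of $e^{-\varepsilon x}\sin2\pi mx$ is $\operatorname{Im}(s^{-1}e^{-y/s})$ with $s=\varepsilon-2\pi im$. This is at most $1/(2\pi m)$ in absolute value, and it tends to $\frac1{2\pi m}\cos\frac y{2\pi m}$ as $\varepsilon\to0$.

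Hence the transform of $e^{-\varepsilon x}f_W(x)$ converges boundedly to $\psi$. Pair it with $\hat\varphi$, apply Parseval's identity, and let $\varepsilon\to0$. ∎

### 6.2 Construction of the Divisor Function

Let $\mathcal B=\{v\in\mathcal K:\|v\|\le\sqrt\omega\}$. For $v\in\mathcal B$, define
$$\delta_v(0)=0,\qquad\delta_v(k)=k+\frac12+\int_k^{k+1}v(x)\,dx\quad(k\ge1).$$
By (4), $|\delta_v(k)-k-\frac12|\le\frac13$ for $k\ge1$. The effect of these moves is measured by
$$T_v(\varphi)=\sum_{k\ge1}\int_{k+1/2}^{\delta_v(k)}\varphi(x)\,dx .$$
Specifically, the divisor method with function $\delta_v$ has bias
$$b(t)=\int_0^\infty f_W\,g_t\,dx-T_v(g_t).\tag{5}$$

The next lemma says that $T_v(\varphi)$ is close to $\langle v,\varphi\rangle$.

**Lemma 6.2.** *Let $v,w\in\mathcal B$. Let $\varphi$ be bounded and continuously differentiable, with $\varphi,\varphi'\in L^2$. Then $T_v(\varphi)$ converges absolutely, and*
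$$\bigl|\langle v-w,\varphi\rangle-T_v(\varphi)+T_w(\varphi)\bigr|\le\|v-w\|\left(\sqrt\omega\,\|\varphi\|_\infty+\frac{\|\varphi'\|}{\sqrt2}\right).$$

*Proof.* By the mean value theorem, there is $\xi_k\in[k,k+1]$ with
$$\int_{\delta_w(k)}^{\delta_v(k)}\varphi=\varphi(\xi_k)\int_k^{k+1}(v-w).$$
The quantity to be estimated is therefore
$$\int_0^1(v-w)\varphi+\sum_{k\ge1}\int_k^{k+1}(v-w)(x)\bigl(\varphi(x)-\varphi(\xi_k)\bigr)\,dx .$$
By (4), the first term is at most $\sqrt\omega\,\|v-w\|\,\|\varphi\|_\infty$ in absolute value. For the sum, use Cauchy–Schwarz and
$$\int_k^{k+1}|\varphi(x)-\varphi(\xi_k)|^2dx\le\int_k^{k+1}|x-\xi_k|\,dx\int_k^{k+1}|\varphi'|^2\le\frac12\int_k^{k+1}|\varphi'|^2 .$$
The same estimates with $w=0$ give absolute convergence. ∎

**Theorem 6.3** (The Method $A^*$). *There is a divisor function $\delta^*$, with $\delta^*(0)=0$ and $|\delta^*(k)-k-\frac12|\le\frac13$ for $k\ge1$, whose bias satisfies*
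$$|b^*(t)|\le\int_{1/3}^\infty(1+y)\,|\hat g(ty)|\,dy\tag{6}$$
*for every bounded density $g$ and every $t>0$.*

*Proof.* For $\varphi\in\mathcal K$, inequality (4) bounds the right side of Lemma 6.2 by
$$\tfrac32\omega\,\|v-w\|\,\|\varphi\|=\tfrac12\|v-w\|\,\|\varphi\|.$$
So for each $v\in\mathcal B$ there is a unique $R(v)\in\mathcal K$ with
$$\langle R(v),\varphi\rangle=\langle v,\varphi\rangle-T_v(\varphi)\qquad(\varphi\in\mathcal K).$$
Moreover, $R(0)=0$ and $\|R(v)-R(w)\|\le\frac12\|v-w\|$.

Let $v_0\in\mathcal K$ be the transform of $\psi\mathbf 1_{[0,\omega]}$. By Lemma 6.1, $\|v_0\|\le\sqrt\omega/2$. Hence $v\mapsto v_0+R(v)$ is a contraction of $\mathcal B$ into itself. Let $v$ be its fixed point, and put $\delta^*=\delta_v$. The fixed point equation says that
$$T_v(\varphi)=\langle v_0,\varphi\rangle=\int_0^\omega\psi\hat\varphi\qquad(\varphi\in\mathcal K).\tag{7}$$
This construction does not involve $g$.

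Now fix $g$ and $t$ for which the right side of (6) is finite. The transform of $g_t$ is $u(y)=\hat g(ty)$, and $|u|\le1$. Write $g_t=\varphi_1+\varphi_2$, where $\varphi_1$ and $\varphi_2$ are the transforms of $u\mathbf 1_{[0,\omega]}$ and $u\mathbf 1_{(\omega,\infty)}$. By (5), Lemma 6.1 and (7),
$$b^*(t)=\int_0^\infty\psi u-T_v(\varphi_1)-T_v(\varphi_2)=\int_\omega^\infty\psi u-T_v(\varphi_2).$$
We have $\langle v,\varphi_2\rangle=0$. Lemma 6.2 with $w=0$, together with (3), therefore gives
$$|b^*(t)|\le\int_\omega^\infty\left(\frac7{12}+\frac13+\sqrt{\frac y6}\right)|u(y)|\,dy .$$
Finally, $\sqrt{y/6}\le\frac1{12}+\frac y2$, which yields (6). ∎

Let $A^*$ be the divisor method with function $\delta^*$. It treats all states alike, has nonzero allocations, and has margin $1/6$. By Lemma 3.5 it is paradox-free.

### 6.3 The Optimal House Size

*Proof of* **Theorem 6.4.** For part 1, apply Theorem 5.4. Take $\gamma=1$ and $m_n=\frac12\ln n$ in the uniform model, and $\gamma=2$ and $m_n=n^{1/(2\alpha)}$ in the Pareto model. In both cases the number of exceptional house sizes is
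$$O\Bigl(H\bigl(H/(nL_n)\bigr)^{1/\gamma}\Bigr).$$
This is $o(H)$ if $H=o(nL_n)$. It is less than $H/4$ if $H=2c\,nL_n$ with $c$ small, and then some $M\in[H/2,H]$ is not exceptional. Proposition 5.5 supplies $c=1/8$ in the uniform model.

For part 2, we use Theorem 4.5 with $\beta=|b^*(\lambda)|$. In both models $\rho\,p_{\max}\to0$ in probability. It remains to show the same for $b^*(\lambda)p_{\max}$, uniformly in $\lambda\ge3L_n$.

In the uniform model $\hat g(y)=e^{-y}$, so (6) gives
$$|b^*(\lambda)|\le\left(\frac4{3\lambda}+\frac1{\lambda^2}\right)e^{-\lambda/3}=o\!\left(\frac1{\ln n}\right).$$
This suffices, because $p_{\max}/\ln n\to1$ in probability.

In the Pareto model, $g(x)=\mathbb E[Ue^{-Ux}]$, where $U$ has the gamma distribution with shape $\alpha$ and rate $\alpha-1>1$. Since $\mathbb Ee^U<\infty$,
$$0<\hat g(y)=\mathbb Ee^{-y/U}\le e^{-\sqrt y}+\Pr(U>\sqrt y)=O(e^{-\sqrt y}).$$
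So (6) gives $|b^*(\lambda)|=O(e^{-\sqrt{\lambda/3}})=O(1/n)$, which again suffices. ∎

**Remark 6.5.** Inequality (6) applies beyond these two models. Suppose $g$ has a finite moment of some order greater than $2$, and $g(\pi|z|^2)$ is smooth on $\mathbb R^2$ with integrable derivatives of all orders. Half-normal and lognormal densities are examples. Then $\hat g$ decays faster than every power, and so does $b^*$. By Theorem 4.5, $V(A^*,M)=o(1)$ for $M\ge n^{1+\varepsilon}$, for each fixed $\varepsilon>0$.

## 7 Classical Methods and Heavy Tails

### 7.1 Thresholds for the Classical Methods

*Proof of* **Theorem 7.1.** For the Adams and modified Jefferson methods, $f_i$ is periodic on $(1,\infty)$ with mean $1/2$ and $-1/2$, respectively. So $|b(t)|\to1/2$, and Theorem 4.5 applies.

We next compute the other three biases. In both models $g$ is decreasing. The function $F(x)=\int_0^xf_W$ equals $x-x^2/2$ on $[0,1]$. On $[1,\infty)$ it is periodic, with minimum $3/8$ and mean $11/24$. Integration by parts gives the modified Webster bias
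$$b_W(t)=\frac1t\int_0^\infty F(tx)\,|g'(x)|\,dx>0,\qquad b_W(t)\sim\frac{11\,g(0)}{24\,t}.$$
For the Huntington–Hill and Dean methods, $k+\frac12-\delta(k)$ is positive and asymptotic to $1/(8k)$ and $1/(4k)$, respectively. Their biases equal $b_W(t)+\sum_{k\ge1}\int_{\delta(k)}^{k+1/2}g_t$. So these are also positive, and
$$b_{HH}(t)\sim\frac{g(0)\ln t}{8t},\qquad b_{\rm Dean}(t)\sim\frac{g(0)\ln t}{4t}.$$
All three methods have $k+\frac13\le\delta(k)\le k+\frac12$ for $k\ge1$.

**Case 1: the Pareto model.** Here $n^{-1/\alpha}p_{\max}$ converges in distribution to a positive random variable. Also, $n^{1/\alpha}b(\lambda)$ tends to $\infty$ if $M/M_0\to0$, and to $0$ if $M/M_0\to\infty$. Both claims follow from Theorem 4.5.

In the uniform model, $M_0$ is chosen so that $b(M_0/n)\ln n\to1/2$. Fix $\eta\in(0,1/6)$, small in terms of $\varepsilon$.

**Case 2: the uniform model with $M\ge(1+\varepsilon)M_0$.** For large $n$ we have $0<b(\lambda)\ln n\le\frac12-3\eta$. Put $h=(\frac12-2\eta)/\ln n$. Lemma 4.4 gives $S(h)\le M\le S(-2\rho)$ with high probability, so
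$$N_i(q_i-hp_i)\le a_i\le N_i(q_i+2\rho p_i).$$
With high probability $hp_{\max}<1/2$ and $2\rho p_{\max}<1/3$. The bounds on $\delta$ then give $\lfloor q_i\rfloor\le a_i\le\lceil q_i\rceil$.

**Case 3: the uniform model with $M\le(1-\varepsilon)M_0$.** For large $n$ we have $b(\lambda)\ln n\ge\frac12+4\eta$. Put $h=(\frac12+3\eta)/\ln n$. Then
$$b(\lambda)-h\ge2Dh/\lambda+\rho .$$
For $\lambda\ge4D/\eta$, this follows from $b(\lambda)-h\ge\eta/\ln n$. For smaller $\lambda$, it holds because $b$ has a positive minimum on compact intervals. Lemmas 4.4 and 3.5 give $a_i\le N_i(q_i-hp_i)$ for all $i$, with high probability.

For fixed $t\ge2/3$, the fractional part of $tp_i$ has a decreasing density and is independent of the integer part. So with probability at least $\eta e^{-2}n^{\eta-1}$, we have $p_i\ge(1-\eta)\ln n$ and this fractional part is at most $\eta$. The probability that no state $i<n$ has both properties is $o(1/n)$.

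By Lemma 4.3, with high probability some state has $p_i\ge(1-\eta)\ln n$ and $q_i\le\lfloor q_i\rfloor+\eta$. For this state $hp_i\ge\frac12+2\eta$ and $q_i\to\infty$. Hence
$$q_i-hp_i\le\lfloor q_i\rfloor-\tfrac12-\eta\le\delta(\lfloor q_i\rfloor-1),$$
and so $a_i\le\lfloor q_i\rfloor-1$. ∎

### 7.2 Infinite Variance

When $\alpha\le2$, random fluctuations of the rounding errors cause violations whatever the bias.

*Proof of* **Theorem 7.2.** Fix $K\ge1$. Let $h=3/(K\sqrt n)$, and let $E$ be the event $p_{\max}\ge K\sqrt n$. The constants $C_j$ and $c_j$ below depend only on $\alpha$. We work on the event $|P-n|\le n/2$.

If $E$ holds and $S(h)\ge M$, then Lemma 3.5 gives the largest state at most $q_i-2$ seats. Similarly, $S(-h)\le M$ gives it at least $q_i+2$ seats. So if $E$ holds and quota is satisfied, then
$$|S(0)-M|\le S(-h)-S(h).\tag{8}$$

**Step 1: the right side of (8) is small.** For fixed $t\ge2/3$, let
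$$Y_i=f_i((t+h)p_i)-f_i((t-h)p_i).$$
Then $|Y_i|\le2$ and $Y_i\ge-2hp_i$. By Lemma 4.2, $\mathbb E|Y_i|\le\mathbb EY_i+4h\le C_2h$. Since $e^{y/2}\le1+y$ on $[0,2]$, Markov's inequality gives
$$\Pr\Bigl(\sum_{i<n}|Y_i|\ge4C_2nh\Bigr)\le e^{-C_2nh}=o(1/n).$$
At $t=M/P$ we have $S(-h)-S(h)=2hP+\sum_iY_i$. By Lemma 4.3, this is at most $C_3\sqrt n/K$ with high probability.

**Step 2: $S(0)$ is spread out.** Group the states into $\lfloor n/3\rfloor$ triples. Call a triple *moderate* if its total population lies in $[100,200]$. With high probability there are at least $c_1n$ moderate triples.

Condition on the totals of all triples and on all populations outside the moderate triples. This determines $P$, and for large $n$ it determines $E$. The moderate triples remain independent. In each, the quotas $(x_1,x_2,x_3)$ lie on a triangle $x_1+x_2+x_3=z$ with $z\ge66$. Their conditional density is at least $(g(200)/g(0))^3$ times the uniform density.

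Number the states of one such triple $1,2,3$, and let $W=N_1(x_1)+N_2(x_2)+N_3(x_3)$. To estimate the area of a level set of $W$, take $(x_1,x_2)$ uniform on the square $[1,z/3]^2$. This square covers at least a fifth of the triangle. Moving half a unit from $x_2$ to $x_1$ changes $W$ by $\Delta_1-\Delta_2$, where
$$\Delta_1=N_1(x_1+\tfrac12)-N_1(x_1),\qquad\Delta_2=N_2(x_2)-N_2(x_2-\tfrac12).$$
These variables are independent, with values in $\{0,1,2\}$. Since $|f_i|\le1$, their means are within $1/(z/3-1)<0.1$ of $1/2$. Therefore
$$\Pr(\Delta_1=0,\ \Delta_2\ge1)\ge0.4\cdot0.2=0.08 .$$
So for each integer $k$, we have $W\ne k$ on a fraction at least $0.04$ of the square or of its translate. It follows that every value of $W$ has conditional probability at most $1-c_2$.

By Theorem 3.2, every value of $S(0)$ has conditional probability at most $C_4/\sqrt n$. Combining this with (8) and Step 1 gives
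$$V(A,M)\ge(1-C_5/K)\Pr(E)-o(1).$$
If $\alpha<2$, then $\Pr(E)\to1$ for every $K$, and the first claim follows. If $\alpha=2$, then $\Pr(E)\to1-e^{-1/K^2}$, and any fixed $K>C_5$ gives the second. ∎

## 8 Conclusion

With many states, a guaranteed seat makes the conflict between quota and population monotonicity typical over a growing range of house sizes. In the uniform model and the Pareto model with $\alpha>2$, this paper determines the order of that range. It also gives one divisor method that is optimal, up to a constant factor, in all of these models.

The closest earlier work is that of Wunder and Cutrone [12]. In their three-state model, the modified Webster, Huntington–Hill and Dean methods share the limiting violation probability $\ln2-\frac12$. Theorem 7.1 separates these methods when there are many states with uniform shares. Gölz, Peters and Procaccia [5] and Varshney [11] prove worst-case impossibility theorems without symmetry. Varshney notes that high-probability relaxations, guaranteed seats, and the frequency of violations are not settled by his theorem.

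Seat biases for a fixed number of states are studied by Schuster, Pukelsheim, Drton and Draper [10] and by Janson [8]. Janson also computes limiting probabilities of quota violations as $M\to\infty$. His observation that the total rounding error is redistributed in proportion to population is the idea behind Theorem 4.5, and his variance formula suggests the boundary $\alpha=2$.

Hyman and Tideman [7] choose rounding points that remove bias for a given population law. Except for power laws, their points vary with the divisor, whereas $\delta^*$ is fixed. State-dependent rounding points, as in Theorem 5.6, appear in randomized form in [3, 5]. Moving points within cells of equal measure to obtain an exact equal-weight quadrature, as in Section 6, is an idea used for spherical designs by Bondarenko, Radchenko and Viazovska [2].

Several questions remain. The optimal constant in the uniform model is only located between $1/8$ and $3$, and the optimal order for lognormal populations is not determined. The function $\delta^*$ is given by a geometrically convergent iteration, and a closed form with the same properties would be useful. Finally, all results here are asymptotic in $n$. Comparing $A^*$ with the classical methods for fifty states would require a numerical study.
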